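\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate,cite,hyperref}

\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\va}{\bm{a}}
\newcommand{\vb}{\bm{b}}
\newcommand{\ve}{\bm{e}}
\newcommand{\vf}{\bm{f}}
\newcommand{\vu}{\bm{u}}
\newcommand{\vv}{\bm{v}}
\newcommand{\vw}{\bm{w}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vy}{\bm{y}}
\newcommand{\vz}{\bm{z}}
\newcommand{\vF}{\bm{F}}
\newcommand{\vV}{\bm{V}}
\newcommand{\vW}{\bm{W}}
\newcommand{\vX}{\bm{X}}
\newcommand{\vzeta}{\bm{\zeta}}
\newcommand{\hW}{\hat{\bm{W}}}
\newcommand{\hX}{\hat{\bm{X}}}
\newcommand{\bx}{\bar{\bm{x}}}
\newcommand{\bw}{\bar{\bm{w}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\K}{\mathcal{K}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
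\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{Flocking without velocity feedback:\\ wobblers, cooling rates, and battery drain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study three or more agents with short-range repulsion and momentum-conserving viscosity that follow a uniformly moving virtual leader. The position feedback is central, and the velocity feedback is absent or inactive at small speeds. We prove that every bounded rigid oscillation of at least three distinct points is radial or harmonic, whatever the nonlinearity. We then consider a position force that vanishes in a ball and switches on like the $m$-th power of the excess distance, $m\ge1$, with a repulsion that vanishes at its cut-off to an order between two and three. Suppose that the gain is increasing, that the ball is at least one agent wide, and that its radius avoids a finite set. Then a planar flock that remains uniformly connected and collision-free has two possible fates. Either it stays compressed and drains its batteries at a linear rate, or its energy is $O(t^{-1-1/m})$ and its drain over all time is finite. In three dimensions there is one further class of limiting shapes, for which we obtain energy $O(t^{-1})$ and drain $O(\log t)$. Near a connected, contact-free formation outside that class, absorbing a small velocity mismatch $V$ costs a drain of exact order $V^{2/(m+1)}$, and the decay rate is sharp for $m>1$. Linear feedback has linear drain unless the flock collapses to a point.
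\end{abstract}

\section{Introduction}

A miniature robot carries little stored energy, so its propeller should be off for as much of a mission as possible. A swarm that moves through a viscous medium has one resource that costs nothing: the medium damps the relative motion of nearby agents. In Dissipative Particle Dynamics \cite{hk}, as in the Cucker--Smale model \cite{cs}, this damping conserves momentum. It makes the agents agree with one another, but it exerts no force on their center of mass. It is therefore not evident that the medium can help a swarm to follow a prescribed trajectory.

In the model of Olfati--Saber (O-S) \cite{os}, the trajectory is that of a virtual leader, and each agent is steered by linear position and velocity feedback. Dykhovychnyi and Panchenko \cite{dp} replaced these forces with nonlinear ones that switch off below activation thresholds, and suggested that ambient viscosity could take over part of their work. They identified an obstruction: the flock may oscillate about the leader as a rigid body and dissipate nothing. They called such motions \textit{wobblers}, constructed them for linear feedback, and stated a non-existence theorem under three monotonicity conditions. Their simulations show convergence to the leader's velocity even with no velocity feedback, and indicate that leaving the flock some free room saves energy compared with the O-S model. The energy findings were left without proof, and no rate of convergence was given for a velocity feedback that is inactive near the attractor. These are the questions that we address.

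Related phenomena are known in other settings. The center of mass of a harmonically trapped system oscillates independently of the interactions, by Kohn's theorem and its extensions \cite{kohn,dobson}. For linear kinetic equations, the undamped modes allowed by a confining potential are classified in \cite{modes}. Shu and Tadmor \cite{st} showed that, under suitable communication conditions, an aligning flock without repulsion in a convex potential concentrates at a point that keeps oscillating. Kalicki \cite{kalicki} proved alignment with an integrable wall force for a fat-tailed Cucker--Smale system near a repelling wall. The decay that we find resembles Haff's cooling law for granular gases \cite{haff} and its variants for velocity-dependent restitution \cite{sp}, which have been proved for the homogeneous Boltzmann equation \cite{al}. In our setting there are finitely many deterministic agents, and neither a collision law nor a collision frequency is prescribed.

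Our results are the following. All but the last concern a leader in uniform motion.

\begin{itemize}
\item {\bf Rigidity of wobblers:} A wobbler with at least three distinct positions either moves along a line through the leader or is a harmonic oscillation (Theorem \ref{thm:rigid}). A non-collinear flock can wobble only if the position feedback is exactly linear on some range of distances.

\item {\bf Cooling law and finite drain:} Let $N\ge3$, let the position force switch on with exponent $m\ge1$, let the velocity feedback vanish at small speeds, and let the repulsion vanish to an order between two and three. Near any connected, force-free, unjammed formation, the energy is $O(t^{-1-1/m})$, the shape converges, and the total drain is finite (Theorem \ref{thm:local}). In three dimensions we exclude a class of formations called spindles. The viscosity may have short range.

\item {\bf Global alternative:} Suppose in addition that the gain is increasing, and that the activation radius is at least half the repulsion range and avoids a finite set. A flock that remains uniformly connected and collision-free has linear drain, or has finite drain, or approaches the spindles with at most logarithmic drain (Theorem \ref{thm:global}). For singular repulsion and an everywhere positive viscous weight, this covers all initial data with distinct positions.

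\item {\bf Sharpness:} Near a formation as in the second item that has no contacts, a small velocity mismatch $V$ costs a drain of order exactly $V^{2/(m+1)}$. For $m>1$ and $V\ne0$, the energy has order exactly $t^{-1-1/m}$ (Theorem \ref{thm:sharp}). The O-S model has linear drain for all positive gains, unless the flock collapses (Proposition \ref{prop:os}).

\item {\bf Accelerating leaders:} Under the hypotheses of the second item on the forces, if the viscous range exceeds the diameter of the force-free ball and its radius avoids the same finite set, a low-energy flock follows every leader with small acceleration (Theorem \ref{thm:forced}).
\end{itemize}

Section \ref{sec:model} sets up the model, and Section \ref{sec:diss} describes its limit sets. Wobblers are treated in Section \ref{sec:wob}. Section \ref{sec:est} contains the main dissipation estimate, which is applied to the battery drain in Section \ref{sec:energy} and to accelerating leaders in Section \ref{sec:forced}. No result of \cite{dp} is used in the proofs.

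\section{Model of collective motion}
\label{sec:model}

We use the model of \cite{dp}, with unit mass and with the force constants absorbed into the weight functions. Let $\vx_i,\vw_i\in\R^d$, $d\in\{2,3\}$, be the position and the velocity of agent $i$ relative to the leader. Write $\vx_{ij}=\vx_i-\vx_j$ and $\vw_{ij}=\vw_i-\vw_j$. For $i=1,\dots,N$,
\begin{equation}
\label{eq:model}
\dot\vx_i=\vw_i,\qquad
\dot\vw_i=\vF_i-\sum_{j\ne i}w_D(\abs{\vx_{ij}})\vw_{ij}+\vu_i-\vf^L(t),
\end{equation}
where the continuous function $\vf^L$ is the acceleration of the leader.

\subsection{Ambient forces}

The repulsive force is $\vF_i=\sum_{j\ne i}w_C(\abs{\vx_{ij}})\vx_{ij}$. The weight $w_C$ is non-increasing, positive on $(0,r_C)$, and zero on $[r_C,\infty)$. Its pair potential is $\psi(s)=\int_s^\infty\sigma w_C(\sigma)\,d\sigma$. We allow \textit{soft} repulsion, with $w_C$ Lipschitz on $[0,\infty)$, and \textit{singular} repulsion, with $w_C$ locally Lipschitz on $(0,\infty)$ and $\psi(0)=\infty$. In the singular case the initial positions are distinct.

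The viscous weight $w_D\ge0$ is Lipschitz, non-increasing, and positive exactly on $[0,r_D)$, where $r_C\le r_D\le\infty$. The setting of \cite{dp} has soft repulsion and finite $r_D$.

\subsection{Self-propulsion forces}

The thrust of an agent and the battery drain of the group are
\[
\vu_i=-h(\abs{\vx_i})\vx_i-g(\abs{\vw_i})\vw_i,\qquad
D(t)=\int_0^t\sum_i\abs{\vu_i}\,dt',
\]
where the gains $h,g\ge0$ are locally Lipschitz. The magnitude $k(s)=sh(s)$ of the position force vanishes on $[0,r_0]$ and is strictly increasing on $[r_0,\infty)$, for some $r_0\ge0$. We call the ball $\abs{\vx}\le r_0$ the \textit{dead zone}. The choice $g\equiv0$ is allowed. Positive constants $h$ and $g$ give the navigational feedback of the O-S model.

\subsection{Proximity graph and energy}

Put $\vX=(\vx_1,\dots,\vx_N)$ and $\vW=(\vw_1,\dots,\vw_N)$. Let $\bx,\bw$ be the mean position and velocity, and let $\hX=(\vx_i-\bx)_i$ and $\hW=(\vw_i-\bw)_i$. We call $\hX$ the \textit{shape} of the flock. The \textit{proximity graph} joins $i$ and $j$ when $\abs{\vx_{ij}}<r_D$, and $\vX$ is \textit{connected} if this graph is. The viscous forces equal $-L(\vX)\vW$, where $L$ is the weighted graph Laplacian, so that
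\[
\vW^TL\vW=\sum_{i<j}w_D(\abs{\vx_{ij}})\abs{\vw_{ij}}^2,\qquad L\vW=L\hW .
\]
The mechanical energy is
\[
E=\tfrac12\abs{\vW}^2+U+\Phi,\qquad U=\sum_{i<j}\psi(\abs{\vx_{ij}}),\qquad \Phi=\sum_i\int_0^{\abs{\vx_i}}k(s)\,ds .
\]
It satisfies
\begin{equation}
\label{eq:energy}
\dot E=-\vW^TL\vW-\sum_ig(\abs{\vw_i})\abs{\vw_i}^2-N\vf^L\cdot\bw .
\end{equation}
Hence $\dot E\le\sqrt{2NE}\,\abs{\vf^L}$, and solutions exist for all $t\ge0$. The total position force and the total repulsion are denoted by
\[
\Lambda=\sum_ik(\abs{\vx_i}),\qquad \Gamma=\sum_{i<j}w_C(\abs{\vx_{ij}})\abs{\vx_{ij}} .
\]
The letters $c,C$ denote positive constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$.

\section{Dissipative dynamics}
\label{sec:diss}

In this section and the next, $\vf^L\equiv0$. Then $E$ decreases to a limit $E_\infty$, and its sublevel sets are compact. By the invariance principle \cite{lasalle}, the limit set of a solution is compact and consists of orbits, defined for all $t\in\R$, on which $E=E_\infty$. We call their position components \textit{limit configurations}. In the terminology of \cite{dp}, the flocking is \textit{proper and exact} if $\vW(t)\to0$.

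\begin{prop}
\label{prop:limit}
Along an orbit in a limit set, the velocity feedback vanishes, the proximity graph is constant, and the agents of each component have a common velocity. Different components do not interact.
\end{prop}
\begin{proof}
By \eqref{eq:energy}, $g(\abs{\vw_i})\vw_i=0$ and $w_D(\abs{\vx_{ij}})\vw_{ij}=0$. Thus $\vx_{ij}$ is constant on any maximal interval on which $\abs{\vx_{ij}}<r_D$, and such an interval must be $\R$. The last claim follows from $r_C\le r_D$.
\end{proof}

\begin{definition}
A solution is \textbf{cohesive} if all of its limit configurations are connected and have pairwise distinct positions.
\end{definition}

\begin{remark}
\label{rem:cohesive}
A solution is cohesive if $E(0)<\psi(0)$ and $E(0)<\int_0^{r_D/2}k(s)\,ds$. In particular, every solution is cohesive if the repulsion is singular and $r_D=\infty$. Some hypothesis of this kind is needed for $\vW\to0$, since an agent that never meets the others loses no energy while its velocity feedback is off.
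\end{remark}

Without a dead zone, the drain is linear in time.

\begin{prop}
\label{prop:os}
Suppose that $r_0=0$, $N\ge2$, and $E(0)<\binom N2\psi(0)$. Then $D(t)\asymp t$ for large $t$. This applies to the O-S feedback with any positive gains.
\end{prop}
\begin{proof}
On the limit set, $\sum_i\abs{\vu_i}=\Lambda$. This vanishes only at $\vX=0$, which the energy bound excludes. The claim follows by compactness.
\end{proof}

\section{Wobblers}
\label{sec:wob}

By Proposition \ref{prop:limit}, a component of a limit orbit has the form $\vx_i(t)=\va_i+\vy(t)$, with
\begin{equation}
\label{eq:wob}
\ddot\vy=\vF_i-h_i\vx_i,\qquad h_i(t)=h(\abs{\vx_i(t)}),
\end{equation}
for each of its agents. The repulsive forces $\vF_i$ are constant and sum to zero.

\begin{definition}
A \textbf{wobbler} is a group of agents that satisfies \eqref{eq:wob} on $\R$ with $\vy$ bounded and non-constant, where $\vF_i$ is the repulsion within the group. It is \textbf{radial} if all of its agents remain on one line through the origin.
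\end{definition}

\subsection{Rigidity}

The next proof uses only the direction of the position force. Taking exterior products removes its magnitude from the equations.

\begin{theorem}
\label{thm:rigid}
Suppose that a wobbler has at least three distinct positions and is not radial. Then there are $\omega>0$ and $\vy_0\in\R^d$ such that
\begin{equation}
\label{eq:harm}
\ddot\vy=-\omega^2(\vy-\vy_0).
\end{equation}
Moreover, $h(\abs{\vx_i(t)})\equiv\omega^2$ for every agent that is not confined to a line through the origin.
\end{theorem}
\begin{proof}
If \eqref{eq:harm} holds, then $(h_i-\omega^2)\vx_i=\vF_i-\omega^2(\va_i+\vy_0)$ is constant. If this vector is non-zero, then $\vx_i$ stays on the line that it spans. Otherwise $h_i\equiv\omega^2$, because the zeros of $\vx_i$ are isolated. It remains to prove \eqref{eq:harm}. Note that \eqref{eq:harm} follows as soon as one $h_i$ is constant, since $\vy$ is bounded and non-constant.

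\textit{Case 1: $\vy$ stays on a line.} Let $\perp$ denote the projection orthogonal to the direction of this line. As the wobbler is not radial, one of the constant vectors $\vx_i^\perp$ is non-zero. The equation $h_i\vx_i^\perp=\vF_i^\perp$ shows that $h_i$ is constant.

\textit{Case 2: the $\va_i$ are not collinear.} By \eqref{eq:wob}, $\vx_i\wedge(\vF_i-\ddot\vy)=0$, that is,
\begin{equation}
\label{eq:wedge}
\vy\wedge\ddot\vy=\vy\wedge\vF_i+\va_i\wedge\vF_i-\va_i\wedge\ddot\vy .
\end{equation}
Subtracting two such equations shows that $(\va_i-\va_j)\wedge\ddot\vy$ is an affine function of $\vy$. A vector is determined by its exterior products with two independent vectors. Hence $\ddot\vy=A\vy+\vb$ for a constant matrix $A$ and a constant vector $\vb$. A solution of this equation that is bounded on $\R$ is a finite sum
\[
\vy=\vy_0+\sum_l\big(\vv_le^{\mathrm i\omega_lt}+\overline{\vv_l}\,e^{-\mathrm i\omega_lt}\big),\qquad A\vv_l=-\omega_l^2\vv_l,\quad\vv_l\ne0,
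\]
with $\omega_1>\omega_2>\dots>0$. Suppose that there are at least two frequencies. The coefficient of $e^{\mathrm i(\omega_1+\omega_2)t}$ on the left of \eqref{eq:wedge} is $(\omega_1^2-\omega_2^2)\vv_1\wedge\vv_2$. It is non-zero, because $\vv_1$ and $\vv_2$ belong to different eigenvalues. The right side has no frequency above $\omega_1$. So there is only one frequency, which gives \eqref{eq:harm}.

\textit{Case 3: the $\va_i$ are collinear, and $\vy$ does not stay on a line.} After adding a constant to $\vy$, we have $\va_i=s_i\ve$ for a unit vector $\ve$. Write $\vy=\xi\ve+\vzeta$ and $\vF_i=F_i^\parallel\ve+\vF_i^\perp$, with $\vzeta,\vF_i^\perp\perp\ve$. Then $\vzeta\not\equiv0$ and
\[
\ddot\xi=F_i^\parallel-h_i(\xi+s_i),\qquad\ddot\vzeta=\vF_i^\perp-h_i\vzeta .
\]
Suppose that the $\vF_i^\perp$ are not all equal. Since $(h_i-h_j)\vzeta=\vF_i^\perp-\vF_j^\perp$, the vector $\vzeta$ stays on a fixed line through the origin. This line contains all $\vF_i^\perp$, so we may treat these vectors as scalars. Eliminating $h_i$ gives
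\[
(F_i^\perp-\ddot\zeta)(\xi+s_i)=(F_i^\parallel-\ddot\xi)\zeta .
\]
For any numbers $\theta_i$ with $\sum\theta_i=\sum\theta_is_i=0$, it follows that
\[
\xi\sum\theta_iF_i^\perp+\sum\theta_is_iF_i^\perp=\zeta\sum\theta_iF_i^\parallel .
\]
All three sums vanish, because $(\xi,\zeta)$ does not stay on a line. Thus both $F_i^\perp$ and $s_iF_i^\perp$ are affine functions of $s_i$. As there are three distinct $s_i$, the $F_i^\perp$ are equal, a contradiction.

So the $\vF_i^\perp$ are equal, and therefore zero. The zeros of $\vzeta$ are then isolated, since $\ddot\vzeta=-h_i\vzeta$ is a linear equation. Hence all $h_i$ coincide. Finally, $h_i(s_i-s_j)=F_i^\parallel-F_j^\parallel$ shows that they are constant.
\end{proof}

\subsection{Non-existence}

\begin{corollary}
\label{cor:none}
\begin{enumerate}[(i)]
\item If $h$ is not constant on any subinterval of $(r_0,\infty)$, then the agents of every wobbler are collinear.
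\item Suppose that $h$ is strictly monotone on $(r_0,\infty)$. Suppose also that $2r_0\ge r_C$, or that $k$ is $C^1$ with strictly monotone derivative on $(r_0,\infty)$. Then no wobbler has three distinct positions. In particular, $\vW(t)\to0$ for every cohesive solution with $N\ge3$.
\end{enumerate}
\end{corollary}
\begin{proof}
(i) Consider a non-radial wobbler with at least three positions. By Theorem \ref{thm:rigid}, $\abs{\vx_i}$ is constant for each agent that is not confined to a line through the origin. This is impossible if $\vy$ stays on a line. So $\vy$ traces a non-degenerate ellipse, and all $\abs{\vx_i}$ are constant. Then $\dot\vy\cdot(\va_i-\va_j)=0$, so $d=3$ and the agents lie on a line perpendicular to the ellipse.

(ii) In the situation just described, $h(\abs{\vx_i})=\omega^2$ now forces all $\abs{\vx_i}$ to be equal. A line meets a sphere in at most two points, so only radial wobblers remain.

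Suppose that $\abs{\vx_i}<r_0$ on some time interval. There $\ddot\vy=\vF_i$, so every $h_j\vx_j$ is constant. By uniqueness for \eqref{eq:wob}, $\vy$ is not constant on the interval. The map $\vx\mapsto h(\abs{\vx})\vx$ takes each non-zero value at most once, so $h_j\vx_j=0$ there for all $j$. Hence the $\vF_j$ are equal, and so they vanish. The vectors $h_j\vx_j$ then coincide at all times, and they vanish by the same injectivity. This gives $\ddot\vy\equiv0$, which is impossible.

Thus $\abs{\vx_i}\ge r_0$ for all $i$ and $t$. If $2r_0\ge r_C$, agents on opposite sides of the origin do not repel each other. Summing \eqref{eq:wob} over one occupied side shows that $\ddot\vy$ has a fixed sign along the line. A bounded convex or concave function on $\R$ is constant, a contradiction. If instead $k'$ is strictly monotone, differentiate \eqref{eq:wob} at a time when $\dot\vy\ne0$ and all $\abs{\vx_i}>r_0$. The numbers $k'(\abs{\vx_i})$ are equal, so there are at most two positions.

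The last claim follows from Proposition \ref{prop:limit}.
\end{proof}

\begin{remark}
The hypotheses of \cite[Theorem 2]{dp} include that $h$ and $sh'$ increase. Since $k'=h+sh'$, they are covered by part (ii). The argument in \cite{dp} applies a mean value formula to a vector field, a step that the proof above avoids.
\end{remark}

\begin{example}
Three positions are necessary. Let $d=3$, $N=2$, and $2r_0>r_C$. The agents $\vx_\pm=(\rho\cos\omega t,\rho\sin\omega t,\pm b)$ form a wobbler if $h(\sqrt{\rho^2+b^2})=\omega^2=2w_C(2b)$. Letting $b\uparrow r_C/2$ gives wobblers of arbitrarily small energy, each with linear drain.
\end{example}

\section{Dissipation near a loose formation}
\label{sec:est}

We now quantify the absence of wobblers. The following assumption is in force for the rest of the paper.

\begin{assumption}
\label{as:main}
$N\ge3$, $r_0>0$, and $g$ vanishes near zero. There are exponents $m\ge1$ and $2\le\mu\le3$ such that $k(s)\asymp(s-r_0)^m$ as $s\downarrow r_0$, and $w_C(s)/(r_C-s)^\mu$ has a positive finite limit as $s\uparrow r_C$.
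\end{assumption}

An example is $k(s)=(s-r_0)_+^m$, $w_C(s)=(1-s/r_C)_+^2$, $g\equiv0$.

The following heuristic explains the scales in the proof. A flock with speed $\eps$ crosses the dead zone in a time of order $1/\eps$. It then penetrates the boundary to a depth $\eps^{2/(m+1)}$ and meets a force $\lambda=\eps^{2m/(m+1)}$ for a time $\eps/\lambda$. This force acts unequally on the agents, so it deforms the flock at a rate $\lambda$ and dissipates an energy $\eps\lambda$. The difficulty is to exclude motions that avoid such impacts, or that transmit them through the repulsive contacts without loss.

\subsection{Formations}

For a configuration $\vX$, let $\Omega(\vX)=\{\vy:\abs{\vx_i+\vy}\le r_0\text{ for all }i\}$.

\begin{definition}
A configuration $\vX$ is \textbf{loose} if $\abs{\vx_i}\le r_0$ and $\abs{\vx_{ij}}\ge r_C$ for all $i\ne j$. A loose configuration is
\begin{enumerate}[(a)]
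\item \textbf{jammed} if there are numbers $\sigma_i\ge0$ and $\sigma_{ij}=\sigma_{ji}\ge0$, not all zero, such that
\begin{equation}
\label{eq:stress}
\sum_{j\ne i}\sigma_{ij}\vx_{ij}=\sigma_i\vx_i,\qquad
\sigma_i=0\text{ if }\abs{\vx_i}<r_0,\qquad\sigma_{ij}=0\text{ if }\abs{\vx_{ij}}>r_C;
\end{equation}
\item \textbf{admissible} if it is connected and not jammed;
\item a \textbf{spindle} if $d=3$ and there are $i\ne j$ such that every closed ball of radius $r_0$ with $\vx_i,\vx_j$ on its boundary contains all agents.
\end{enumerate}
\end{definition}

Condition \eqref{eq:stress} is the equilibrium stress condition from the theory of sphere packings \cite{connelly,bbk}, and the term spindle comes from \cite{blnp}. A spindle lies in the ball that has the segment $[\vx_i,\vx_j]$ as a diameter. So an equilateral triangle, for instance, is not a spindle. A loose configuration in $\R^3$ with two antipodal agents on the boundary of the dead zone is one.

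Summing \eqref{eq:stress} over $i$, with or without a factor $\vx_i$, gives
\begin{equation}
\label{eq:virial}
\sum_i\sigma_i\vx_i=0,\qquad\sum_{i<j}\sigma_{ij}\abs{\vx_{ij}}^2=\sum_i\sigma_i\abs{\vx_i}^2 .
\end{equation}
Let $\vX$ be loose. By strict convexity, either $\Omega(\vX)=\{0\}$, or there is $\vy_*$ with $\abs{\vx_i+\vy_*}<r_0$ for all $i$. In the second case,
\begin{equation}
\label{eq:interior}
(\vx_i+\vy)\cdot(\vy-\vy_*)\ge r_0\big(r_0-\abs{\vx_i+\vy_*}\big)>0\qquad\text{whenever }\abs{\vx_i+\vy}\ge r_0,
\end{equation}
and then \eqref{eq:virial} shows that no translate of $\vX$ is jammed. In both cases, the loose translates of an admissible configuration are admissible.

\begin{lemma}
\label{lem:radii}
For fixed $N,d,r_C$, the set $\mathcal R$ of radii $r_0$ for which a jammed configuration exists is finite. If $2r_0>(N-1)r_C$, then every non-negative solution of \eqref{eq:stress}, for any configuration, has all $\sigma_i=0$. In particular, $r_0\notin\mathcal R$ in that case.
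\end{lemma}
\begin{proof}
See Appendix \ref{app}.
\end{proof}

For a set $\K$ of configurations, let $d_\K(\vX)=\inf_{\vX^*\in\K}\abs{\hX-\hX^*}$ be the distance in shape.

\begin{lemma}
\label{lem:load}
Let $\K$ be a compact set of admissible configurations. There are $\eta_0,\nu,C>0$ with the following property. Suppose that $\eps\le\eta_0$ and that $d_\K(\vX)\le\eta_0$, $E\le4\eps^2$, $\abs{\vf^L}\le\eps^2$ on an interval $J$. Then the velocity feedback vanishes on $J$, $\vW^TL\vW\ge\nu\abs{\hW}^2$ there, and
\begin{equation}
\label{eq:load}
\int_J(\Lambda+\Gamma)\le C\Big(\eps+\eps^2\abs{J}+\int_J\abs{\hW}\Big).
\end{equation}
\end{lemma}
\begin{proof}
The first two claims follow from Assumption \ref{as:main}, connectedness, and compactness. The loose translates of elements of $\K$ form a compact set $\K'$ of admissible configurations, and $\vX$ is as close to $\K'$ as we wish if $\eta_0$ is small.

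At a point of $\K'$, Gordan's theorem of the alternative gives $\vV=(\vv_1,\dots,\vv_N)$ such that $\vx_{ij}\cdot(\vv_i-\vv_j)>0$ when $\abs{\vx_{ij}}=r_C$, and $\vx_i\cdot\vv_i<0$ when $\abs{\vx_i}=r_0$. Near that point,
\[
-\vV\cdot\nabla(U+\Phi)\ge c(\Lambda+\Gamma).
\]
A partition of unity gives a smooth field $\vV(\vX)$ with this property near $\K'$. By \eqref{eq:model},
\[
\frac{d}{dt}\big(\vV(\vX)\cdot\vW\big)\ge c(\Lambda+\Gamma)-C\big(\abs{\vW}^2+\abs{\hW}+\abs{\vf^L}\big),
\]
and integration yields \eqref{eq:load}.
\end{proof}

\subsection{Gliding motions}

The next lemma determines when a rigid flock can travel forever in the dead zone without an impact.

\begin{lemma}
\label{lem:glide}
Let $\vX^*$ be loose, with $\Omega(\vX^*)\ne\{0\}$. Let $\vy:[0,\infty)\to\Omega(\vX^*)$ have a Lipschitz derivative of unit length, and put $\vx_i=\vx_i^*+\vy$. Suppose that $\ddot\vy=-\sum_i\alpha_i\vx_i$ almost everywhere, where $\alpha_i=0$ when $\abs{\vx_i}<r_0$. Then $d=3$, two fixed agents stay on the boundary of the dead zone, and the others touch it only at isolated times. The curve $\vy$ runs around a circle, and $\vX^*$ is a spindle.
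\end{lemma}
\begin{proof}
Put $G_i=r_0^2-\abs{\vx_i}^2\ge0$, and call $i$ active when $G_i=0$. At positive times, an active agent has $\dot G_i=0$, that is, $\vx_i\perp\dot\vy$.

Suppose that no agent is active at some time. Until one becomes active, $\ddot G_j=-2$ for all $j$. So some $G_j$ reaches zero with a negative derivative, which is impossible.

Suppose that only $i$ is active at some time. By the previous paragraph, it stays active until another agent becomes active. Meanwhile it moves on the sphere with radial acceleration, so $\ddot\vx_i=-\vx_i/r_0^2$. For $j\ne i$ we have $G_j=2\vx_i\cdot\vx_{ij}^*-\abs{\vx^*_{ij}}^2$, and hence $\ddot G_j\le-r_C^2/r_0^2$. This gives the same contradiction.

So at least two agents are active at each positive time. Their positions are orthogonal to $\dot\vy$ and, by \eqref{eq:interior}, lie in an open half-space. This is impossible for $d=2$. For $d=3$, they lie on an arc of a great circle that is shorter than a semicircle. Let $\vx_i,\vx_j$ be the two outermost ones. Any other active position is $\vx_l=\beta\vx_i+\gamma\vx_j$, with $\beta,\gamma>0$ and $\beta+\gamma>1$. After a displacement $\vb\ne0$ of the flock within the dead zone,
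\[
G_l=\beta G_i+\gamma G_j+(\beta+\gamma-1)\abs{\vb}^2>0 .
\]
Thus exactly $i$ and $j$ are active at all other nearby times. The outermost pair is therefore locally constant, and so constant. The curve $\vy$ moves with unit speed on the circle $\abs{\vx_i^*+\vy}=\abs{\vx_j^*+\vy}=r_0$. This whole circle lies in $\Omega(\vX^*)$, which is the spindle condition.
\end{proof}

\subsection{Energy loss per crossing}

\begin{lemma}
\label{lem:main}
Let $\K$ be a compact set of admissible configurations. Let $q=2$, or let $q=2m/(m+1)$ if $\K$ contains no spindle. There is $\eta\in(0,\min\{1,\eta_0\}]$ with the following property. Put $\eps=\sqrt{E(0)}$ and $T=1/(\eta\eps)$. If $0<\eps\le\eta$, $d_\K(\vX(0))\le\eta$, and $\abs{\vf^L}\le\eta^3\eps^{1+q}$ on $[0,T]$, then $E\le4\eps^2$ on $[0,T]$ and
\begin{equation}
\label{eq:loss}
E(T)\le\eps^2-\eta\,\eps^{1+q}.
\end{equation}
\end{lemma}
\begin{proof}
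Since $q\ge1$, \eqref{eq:energy} gives $E\le4\eps^2$ for small $\eta$. It also bounds the integral of $N\abs{\vf^L\cdot\bw}$ by $C\eta^2\eps^{1+q}$.

Suppose that \eqref{eq:loss} fails for a sequence of solutions with $\eta\to0$. We omit the index of the sequence. We may assume that $\hX(0)\to\hX^*$ for some $\vX^*\in\K$. Put $\lambda=\eps^{2m/(m+1)}$, so that $\eps^2=o(\lambda)$ and $\eps^q\le\lambda\le\eps$. On $[0,T]$,
\begin{equation}
\label{eq:small}
\int_0^T\vW^TL\vW=o(\eps^{1+q})=o(\eps\lambda),\qquad E=\eps^2+o(\eps^2),\qquad\vf^L=o(\eps^2).
\end{equation}
The estimates below are uniform on $I=[0,S/\eps]$, for each fixed $S\ge1$.

\textit{Step 1: the flock is almost rigid.} As long as $d_\K(\vX)\le\eta_0$, Lemma \ref{lem:load} and the Cauchy--Schwarz inequality give
\begin{equation}
\label{eq:ell}
\ell(J):=\int_J\abs{\hW}=o\big(\sqrt{\abs{J}\eps\lambda}\big),\qquad J\subseteq I .
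\end{equation}
This is $o(1)$. So \eqref{eq:ell} holds on all of $I$, and $\hX=\hX^*+o(1)$ there. The energy bound gives $\Lambda+\Gamma\le C\eps$, so $\hW$ is $C\eps$-Lipschitz. Since $\int_I\abs{\hW}^2=o(\eps^2)$, we obtain $\hW=o(\eps)$.

\textit{Step 2: the repulsion is negligible.} Let $\varsigma=\max_{i<j}(r_C-\abs{\vx_{ij}})_+$. Then $\Gamma\asymp\varsigma^\mu$ and $U\asymp\varsigma^{\mu+1}$. If $\abs{J}\le1/\eps$, then \eqref{eq:load} bounds the minimum of $\varsigma$ on $J$, while its oscillation is at most $C\ell(J)$. Thus
\begin{equation}
\label{eq:overlap}
\max_J\varsigma\le C\Big(\frac{\eps+\ell(J)}{\abs{J}}\Big)^{1/\mu}+C\ell(J).
\end{equation}
For $\abs{J}=1/\eps$ we have $\ell(J)=o(\sqrt\lambda)$. Since $\mu\ge2$, this gives $\varsigma=o(\lambda^{1/\mu})$. Next take $\abs{J}=\eps^{-(2\mu-2)/(\mu+1)}$, which is at most $1/\eps$ because $\mu\le3$. Then $\eps+\ell(J)=o(\eps^{2/(\mu+1)})$, and so $\varsigma=o(\eps^{2/(\mu+1)})$. Therefore
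\[
\Gamma=o(\lambda),\qquad U=o(\eps^2).
\]

\textit{Step 3: all contacts with the boundary are tangential.} Fix $i\ne j$. If $\abs{\vx_i}\ge r_0$, then
\[
2\vx_i\cdot\vx_{ij}=\abs{\vx_i}^2-\abs{\vx_j}^2+\abs{\vx_{ij}}^2\ge r_C^2-o(1),
\]
and the same holds with $i$ and $j$ exchanged. Consequently,
\[
\frac{d}{dt}\big(\vx^*_{ij}\cdot\vw_{ij}\big)\le-c\big(\abs{\vu_i}+\abs{\vu_j}\big)+C\big(\Gamma+\abs{\hW}\big).
\]
Put $t_*=\eps/\lambda$ and $\delta=\eps t_*=\eps^{2/(m+1)}$. By Steps 1 and 2, $\int_J\Lambda=o(\eps)$ on every interval $J\subseteq I$ of length $t_*$. In particular, every velocity varies by $o(\eps)$ on such an interval.

The penetration $p=\max_i(\abs{\vx_i}-r_0)_+$ is $C\eps$-Lipschitz, and $\Lambda\asymp p^m$. If $p\ge\theta\delta$ at a point of $J$, with $0<\theta\le1$, then $\int_J\Lambda\ge c\theta^{m+1}\eps$. Hence $p=o(\delta)$ and $\Phi=o(\eps^2)$. Almost all of the energy is therefore carried by the center of mass:
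\begin{equation}
\label{eq:speed}
\abs{\bw}=\bar\eps\,(1+o(1)),\qquad\bar\eps=\eps\sqrt{2/N}.
\end{equation}
Suppose that $\abs{\vx_i(t)}\ge r_0$ and $t\pm t_*\in I$. With $\ve=\vx_i(t)/\abs{\vx_i(t)}$,
\[
r_0+o(\delta)\ge\ve\cdot\vx_i(t\pm t_*)\ge r_0\pm t_*\,\ve\cdot\bw(t)-o(\delta).
\]
It follows that
\begin{equation}
\label{eq:tangent}
\vx_i\cdot\bw=o(\eps)\qquad\text{whenever }\vu_i\ne0 .
\end{equation}

\textit{Step 4: passage to the limit.} Put $\tau=\bar\eps t$, $\vy=\bx-\bx^*$, $\vz=\bw/\bar\eps$, and $\alpha_i=h(\abs{\vx_i})/(N\bar\eps^2)$. Then
\[
\frac{d\vy}{d\tau}=\vz,\qquad\frac{d\vz}{d\tau}=-\sum_i\alpha_i\vx_i+o(1),\qquad\vx_i=\vx_i^*+\vy+o(1).
\]
Since $t_*=o(1/\eps)$, \eqref{eq:tangent} holds on compact subsets of $\tau\ge1$. The $\alpha_i$ need not be bounded, so we use the accumulated impulse as a clock, a device from impact mechanics \cite{keller}. For each solution choose any $\tau_0\in[1,2]$, and put
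\[
P_i=\int_{\tau_0}^\tau\alpha_i\,d\tau',\qquad s=\tau-\tau_0+\sum_iP_i .
\]
As functions of $s$, the quantities $\tau,\vy,\vz,P_i$ are uniformly Lipschitz. A subsequence converges locally uniformly on $[0,\infty)$. We keep the same letters for the limit, write $\vx_i=\vx_i^*+\vy$, and use a prime for $d/ds$. Weak-$*$ convergence of the derivatives gives, almost everywhere,
\[
\vy\in\Omega(\vX^*),\quad\abs{\vz}=1,\quad\vy'=\tau'\vz,\quad\vz'=-\sum_iP_i'\vx_i,\quad\tau'+\sum_iP_i'=1,
\]
with $\tau',P_i'\ge0$. By \eqref{eq:tangent}, $P_i$ is locally constant outside the closed set on which $\abs{\vx_i}=r_0$ and $\vx_i\cdot\vz=0$. The derivative $\tau'+\vx_i\cdot\vz'$ of the Lipschitz function $\vx_i\cdot\vz$ vanishes almost everywhere on that set. Hence
\begin{equation}
\label{eq:clock}
\abs{\vz'}^2=-\sum_iP_i'\,\vx_i\cdot\vz'=\tau'\sum_iP_i' .
\end{equation}

If $\Omega(\vX^*)\ne\{0\}$, then \eqref{eq:interior} gives $\abs{\vz'}\ge c\sum_iP_i'$. By \eqref{eq:clock}, $\sum_iP_i'\le C\tau'$, so $\tau'\ge c$. As a function of $\tau-\tau_0$, the limit $\vy$ then satisfies the hypotheses of Lemma \ref{lem:glide}.

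If $\Omega(\vX^*)=\{0\}$, then $\vy'=0$, and therefore
\begin{equation}
\label{eq:point}
\tau'=0,\qquad\vz'=0,\qquad\sum_iP_i'\vx_i^*=0,\qquad\sum_iP_i'=1 .
\end{equation}

\textit{Step 5: contradiction when $\vX^*$ is not a spindle.} By Lemma \ref{lem:glide}, we must be in the case \eqref{eq:point}. The constant vector $\vz$ is orthogonal to at least two positions $\vx_i^*$ on the boundary of the dead zone. If $d=3$, these are not antipodal. In both dimensions, $\vz$ belongs to the finite set of unit vectors that are orthogonal to $d-1$ independent positions $\vx_i^*$.

The times $\tau_0$ were arbitrary. So, before the limit is taken, the distance from $\vz(\tau)$ to this finite set tends to zero uniformly on $[1,2]$. By continuity, $\vz$ stays near a single unit vector there. Hence $\abs{\vy(2)-\vy(1)}\to1$, which contradicts $\Omega(\vX^*)=\{0\}$.

\textit{Step 6: contradiction when $\vX^*$ is a spindle.} Now $q=2$. So \eqref{eq:small} gives $\ell(I)=o(\eps)$, and \eqref{eq:load} gives $\int_I\Lambda=O(\eps)$. Take $\tau_0=1$. The value $\tau=2$ is reached at a bounded value of $s$, which excludes \eqref{eq:point}. By Lemma \ref{lem:glide}, the limit $\vy$ runs around a circle. Since $N\ge3$, there is an agent $l$ for which $P_l\equiv0$ in the limit.

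By \eqref{eq:overlap}, all overlaps are $O(\eps^{2/\mu})$. On $I$, the shape changes by $o(\eps)=o(\eps^{2/\mu})$. The asymptotics of $w_C$ then show that $\vF_l=O(\eps^2)$, and that $\vF_l$ varies by $o(\eps^2)$ on $I$. The other forces on agent $l$ have total impulse $o(\eps)$ on bounded intervals of $s$. Also $\vw_l=\bw+o(\eps)$. So the limit $\vz$ is an affine function of $\tau$, which is impossible for a circular motion.
\end{proof}

\section{Energy efficiency of the self-propulsion forces}
\label{sec:energy}

In this section, $\vf^L\equiv0$ and Assumption \ref{as:main} holds.

\subsection{Cooling law and finite drain}

\begin{theorem}
\label{thm:local}
Let $\vX^*$ be admissible and not a spindle. There are $c,C>0$ such that every solution with $\abs{\hX(0)-\hX^*}\le c$ and $0<E(0)\le c$ satisfies
\begin{equation}
\label{eq:haff}
E(t)\le C\big(E(0)^{-m/(m+1)}+t\big)^{-1-1/m},\qquad t\ge0,
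\end{equation}
and
\begin{equation}
\label{eq:finite}
D(\infty)+\int_0^\infty\abs{\hW}\,dt\le C\,E(0)^{1/(2m+2)} .
\end{equation}
The flock remains connected, and its shape converges to that of a loose configuration.
\end{theorem}
\begin{proof}
Apply Lemma \ref{lem:main} with $\K=\{\vX^*\}$ and $q=2m/(m+1)$. Let $T^*\le\infty$ be the first time at which $\abs{\hX-\hX^*}=\eta$. Put $t_0=0$, $\eps_j=\sqrt{E(t_j)}$, and $t_{j+1}=t_j+1/(\eta\eps_j)$. States of zero energy are equilibria, so $\eps_j>0$. For $t_j<T^*$, \eqref{eq:loss} and the convexity of $E\mapsto E^{-q/2}$ give
\[
\eps_{j+1}^{-q}\ge\eps_j^{-q}+\frac{q\eta}{2\eps_j}=\eps_j^{-q}+\frac{q\eta^2}{2}(t_{j+1}-t_j).
\]
Also $t_{j+1}-t_j\le\eta^{-1}\eps_j^{-q}$. Hence $\eps_0^{-q}+t_{j+1}\le C\eps_j^{-q}$, and
\begin{equation}
\label{eq:iter}
E(t)\le C(\eps_0^{-q}+t)^{-2/q},\qquad t<T^* .
\end{equation}
This is \eqref{eq:haff} up to time $T^*$.

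Let $R=2^n\eps_0^{-q}$, $n\ge0$, and let $J$ be the part of $[0,T^*)$ on which $R\le\eps_0^{-q}+t\le2R$. There $E\le CR^{-1-1/m}$. By \eqref{eq:energy} and the Cauchy--Schwarz inequality, $\int_J\abs{\hW}\le CR^{-1/(2m)}$. By \eqref{eq:load}, $\int_J\Lambda$ satisfies the same bound. Summing over $n$ proves \eqref{eq:finite} up to time $T^*$. For small $c$, this keeps the shape within $\eta/2$ of $\hX^*$, so $T^*=\infty$. The shape converges because $\hW$ is integrable, and its limit is loose up to translation because $E\to0$.
\end{proof}

\subsection{Global behavior}

We now combine the rigidity of wobblers with the cooling law.

\begin{theorem}
\label{thm:global}
Suppose that $h$ is strictly increasing on $[r_0,\infty)$, that $2r_0\ge r_C$, and that $r_0$ is outside the finite set $\mathcal R$. Then every cohesive solution satisfies $\vW(t)\to0$, and one of the following holds as $t\to\infty$:
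\begin{enumerate}[(i)]
\item $E_\infty>0$ and $D(t)\asymp t$;
\item $E(t)=O(t^{-1-1/m})$, $D(\infty)<\infty$, and the shape converges;
\item $d=3$, every limit configuration is a spindle, $E(t)=O(t^{-1})$, and $D(t)=O(\log t)$.
\end{enumerate}
If $2r_0>(N-1)r_C$, then both conditions on $r_0$ hold and (i) does not occur.
\end{theorem}
\begin{proof}
By Corollary \ref{cor:none}, the limit set consists of equilibria. Each of them satisfies \eqref{eq:stress} with $\sigma_i=h(\abs{\vx_i})$ and $\sigma_{ij}=w_C(\abs{\vx_{ij}})$.

Let $E_\infty>0$. If $\Lambda=0$ at a limit configuration, then \eqref{eq:virial} and the distinctness of the positions give $U=\Phi=0$, a contradiction. So $\Lambda$ has a positive minimum on the limit set, which proves (i). By Lemma \ref{lem:radii}, this is impossible if $2r_0>(N-1)r_C$.

Let $E_\infty=0$; we may assume that $E(t)>0$ for all $t$. The set $\K$ of limit configurations is compact, and its elements are admissible because $r_0\notin\mathcal R$. If one of them is not a spindle, Theorem \ref{thm:local} applies from some time on and gives (ii). Otherwise, Lemma \ref{lem:main} with $q=2$ applies at all large times. The iteration that led to \eqref{eq:iter} gives $E(t)\le C/t$. Then $\int_t^{2t}\abs{\hW}\le C$, and \eqref{eq:load} gives $D(2t)-D(t)\le C$. This proves (iii).
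\end{proof}

By Remark \ref{rem:cohesive}, we obtain a statement with no hypothesis on the solution.

\begin{corollary}
Suppose that $d=2$, the repulsion is singular, $r_D=\infty$, $2r_0>(N-1)r_C$, and $h$ is strictly increasing on $[r_0,\infty)$. Then every solution exhibits proper exact flocking with $\abs{\vW(t)}=O(t^{-(m+1)/(2m)})$ and finite total drain, even if $g\equiv0$.
\end{corollary}

\subsection{Sharpness}

\begin{theorem}
\label{thm:sharp}
Let $\vX^*$ be connected and not a spindle, with $\abs{\vx_i^*}<r_0$ and $\abs{\vx_{ij}^*}>r_C$ for all $i\ne j$. For all initial data in a neighborhood of $(\vX^*,0)$, the following holds with $V=\abs{\bw(0)}$:
\begin{enumerate}[(i)]
\item $D(\infty)\asymp V^{2/(m+1)}$, with constants independent of the data;
\item if $m>1$ and $V>0$, then $E(t)\asymp t^{-1-1/m}$ for large $t$, and $\bx(t)$ has no limit.
\end{enumerate}
\end{theorem}
\begin{proof}
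The configuration $\vX^*$ is admissible. By Theorem \ref{thm:local}, we can keep the shape so close to $\hX^*$ that the repulsion vanishes for all time. Then, almost everywhere,
\begin{equation}
\label{eq:relax}
\frac{d}{dt}\abs{\hW}\le-\nu\abs{\hW}+\Lambda .
\end{equation}
As in \eqref{eq:interior}, $\vx_i\cdot(\bx-\bx^*)\ge c$ whenever $\abs{\vx_i}\ge r_0$. So the derivative of $N(\bx-\bx^*)\cdot\bw$ is at most $2E-c\Lambda$, and
\begin{equation}
\label{eq:com}
\int_a^b\Lambda\le C\Big(\sqrt{E(a)}+\int_a^bE\Big).
\end{equation}

Until an agent leaves the dead zone, $\bw$ is constant and $\hW$ decays exponentially. If $V=0$, no agent leaves, and $D(\infty)=0$. Otherwise none leaves before $t_0=c/V$. At that time $\abs{\hW}\le e^{-\nu c/V}\le V^2$, so $E(t_0)\asymp V^2$. We apply \eqref{eq:haff} from time $t_0$ and use \eqref{eq:com}. This gives $D(\infty)\le C(V+V^{2/(m+1)})$, which is the upper bound in (i). Momentum balance gives $D(\infty)\ge NV$, which is the lower bound for $m=1$.

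Let $m>1$. Define $t_j\ge t_0$ as the first time at which $E$ equals $E_j=2^{-j}E(t_0)$, and put $\lambda_j=E_j^{m/(m+1)}$. There is $K\ge1$ with $\Lambda\le K\nu\lambda_j$ for $t\ge t_j$. By \eqref{eq:relax},
\begin{equation}
\label{eq:slave}
\abs{\hW(t)}\le e^{-\nu(t-t_j)}\abs{\hW(t_j)}+K\lambda_j,\qquad t\ge t_j .
\end{equation}
We show by induction that $\abs{\hW(t_j)}\le4K\lambda_j$. This holds for $j=0$. If it holds for $j$, then \eqref{eq:energy}, \eqref{eq:slave}, and \eqref{eq:relax} give
\[
\frac{E_j}{2}\le C\int_{t_j}^{t_{j+1}}\abs{\hW}^2\le C\lambda_j\Big(\lambda_j+\int_{t_j}^{t_{j+1}}\Lambda\Big).
\]
Since $m>1$, the ratios $\lambda_j^2/E_j$ and $\sqrt{E_j}/E_j^{1/(m+1)}$ are small. Using also \eqref{eq:com}, we get
\begin{equation}
\label{eq:lower}
\int_{t_j}^{t_{j+1}}\Lambda\ge cE_j^{1/(m+1)},\qquad t_{j+1}-t_j\ge c/\lambda_j .
\end{equation}
In particular, $e^{-\nu(t_{j+1}-t_j)}\le1/4$. So \eqref{eq:slave} gives $\abs{\hW(t_{j+1})}\le2K\lambda_j\le4K\lambda_{j+1}$, which completes the induction.

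The first inequality in \eqref{eq:lower} with $j=0$ proves the lower bound in (i). For $t\in[t_j,t_{j+1}]$ with $j\ge1$, the second gives $t\ge c/\lambda_{j-1}\ge cE(t)^{-m/(m+1)}$. Together with \eqref{eq:haff}, this proves the rate in (ii).

Finally, suppose that $\bx\to\bx_\infty$. Then $(\bx_\infty-\bx^*)\cdot\dot{\bw}\le-c\Lambda$ for large $t$. Hence $\int_{t_j}^\infty\Lambda\le C\sqrt{E_j}$ for large $j$, which contradicts \eqref{eq:lower}.
\end{proof}

\begin{remark}
Any control that brings the flock to the leader's velocity has a drain of at least $NV$. In the setting of Theorem \ref{thm:sharp}, a position force with $m=1$ attains this order without measuring velocities. A force that switches on more smoothly loses the factor $V^{-(m-1)/(m+1)}$, which is unbounded as $V\to0$.
\end{remark}

\section{Non-dissipative dynamics}
\label{sec:forced}

If $h$ is constant and $g\equiv0$, the center of mass is an undamped oscillator, and an arbitrarily small resonant acceleration of the leader makes its motion unbounded. A dead zone prevents this for flocks of low energy.

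\begin{theorem}
\label{thm:forced}
Suppose that Assumption \ref{as:main} holds, $r_D>2r_0$, and $r_0\notin\mathcal R$. Let $q=2m/(m+1)$ if $d=2$, and $q=2$ if $d=3$. There are $c,C>0$ such that, if $E(0)\le c$ and $\sup_t\abs{\vf^L}\le C_l$ with $0<C_l\le c$, then the solution is bounded and
\[
\limsup_{t\to\infty}\abs{\vW(t)}\le C\,C_l^{1/(1+q)} .
\]
\end{theorem}
\begin{proof}
Let $\K$ be the compact set of all loose configurations. If it is empty, no state has small energy. Otherwise, its elements are admissible, and $d_\K(\vX)\le\eta$ whenever the energy is small enough. Put $\eps_*=(C_l/\eta^3)^{1/(1+q)}$.

While $E\ge\eps_*^2$, each application of Lemma \ref{lem:main} lowers $E$ by at least $\eta\eps_*^{1+q}$. So $E<\eps_*^2$ at some time. Whenever $E$ returns to $\eps_*^2$, the lemma shows that it stays at most $4\eps_*^2$ for a time $1/(\eta\eps_*)$ and is then below $\eps_*^2$ again. Hence $E\le4\eps_*^2$ for all large $t$.
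\end{proof}

\section{Conclusion}

Viscous forces cannot change the momentum of a flock, but a nonlinear position feedback converts motion of the center of mass into deformation, which they do damp. For a uniformly moving leader, we showed that a connected group with at least three distinct positions escapes this mechanism only through radial or harmonic motion. Under Assumption \ref{as:main}, we found its rate near unjammed formations other than spindles, and showed that the total battery drain there is finite. Together with Proposition \ref{prop:os}, this proves, for uniform motion and long missions, the advantage over linear feedback that was observed numerically in \cite{dp}.

Three questions remain open. We do not know whether the logarithmic bound for spindles is attained. Our constants come from compactness, so we have no information on how they depend on $N$. Finally, for short-range viscosity and initial data far from a connected formation, we have not determined how often the flock becomes cohesive.

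\appendix
\section{Proof of Lemma \ref{lem:radii}}
\label{app}

We use three standard facts from semialgebraic geometry \cite{vdd}: projections of semialgebraic sets are semialgebraic, such projections have semialgebraic sections, and semialgebraic functions of one variable are piecewise $C^1$.

By the first fact, $\mathcal R$ is semialgebraic. If it is infinite, it contains an interval. On a subinterval there is then a $C^1$ family $\vX(r)$, jammed for $r_0=r$, in which the touching pairs and the agents on the boundary do not depend on $r$. We have $\vx_{ij}\cdot\vx_{ij}'=0$ for the touching pairs, and $\vx_i\cdot\vx_i'=r$ for the agents on the boundary. Multiplying \eqref{eq:stress} by $\vx_i'$ and summing gives $r\sum_i\sigma_i=0$. By \eqref{eq:virial}, all $\sigma_{ij}$ vanish as well, a contradiction.

Now let $2r_0>(N-1)r_C$, and take a non-negative solution of \eqref{eq:stress}. Consider a component of the graph whose edges are the pairs with $\sigma_{ij}>0$. It has a spanning tree of total length at most $(N-1)r_C$. So it lies in an open ball of radius $r_0$ about the midpoint $\vb$ of a longest path in this tree. If one of its agents has $\sigma_i>0$, then $\abs{\vx_i-\vb}<r_0\le\abs{\vx_i}$, and hence $\vx_i\cdot\vb>0$. Summing \eqref{eq:stress} over the component gives $\sum\sigma_i\vx_i=0$. Therefore all $\sigma_i$ vanish, and \eqref{eq:virial} shows that no configuration is jammed. \qed

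\end{document}
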